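# Near-optimal certified coordinate selection from values of a log-concave likelihood

Claude

*Autonomous unpublished manuscript*

## Abstract

We study coordinate selection for Bayesian inverse problems with a positive log-concave likelihood and a product-form log-concave prior, such as the Laplace prior. The task is to approximate the posterior by a density that differs from the prior in only $r$ of the $d$ coordinates. The standard certificates for this task involve likelihood gradients averaged over the unknown posterior. We give a randomized algorithm that needs only likelihood values. For every $k<r$, the error of its selection is at most $r/(r-k)$ times that of the best $k$ coordinates, plus $\varepsilon$. Here the error is within a factor two of the squared Hellinger distance.

The number of evaluations is polynomial in $r$, $1/\varepsilon$ and two given bounds. These are the size $R\ge\log d$, in prior units, of a box containing nearly all prior and posterior mass, and the logarithm $B$ of a bound on the log-likelihood in that box. For linear-Gaussian problems with data drawn from the model, both are logarithmic in the dimension and the signal-to-noise ratio. The algorithm also either shows that no $r$ coordinates reach error $1/100$, or certifies the error of its selection and samples the full posterior to accuracy $\varepsilon$. The proof rests on an inequality showing that a log-concave change of a product measure is visible in its one-dimensional marginals.

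**Keywords:** Bayesian inverse problems, dimension reduction, Laplace prior, log-concavity, query complexity.

## 1 Introduction

In a Bayesian inverse problem, an unknown $x\in\mathbb R^d$ is inferred from data such as $y=Ax+\text{noise}$. The solution is the posterior density

$$\pi(x)\propto \mathcal L(x)\pi_0(x),\tag{1}$$

where $\mathcal L$ is the likelihood and $\pi_0$ the prior. When $x$ holds pixel intensities or wavelet coefficients, $d$ is large, and a common choice is the Laplace prior $\pi_0(x)\propto\exp(-\sum_i\delta_i|x_i|)$. Each evaluation of $\mathcal L$ requires a forward solve, so we measure cost by the number of evaluations.

Often the data inform only a few coordinates. Flock, Dong, Uribe and Zahm [1] exploit this by replacing $\mathcal L$ with a function of selected coordinates $x_I$. For the Laplace prior, they bound the squared Hellinger error by $4\sum_{i\notin I}h_i$, where

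$$h_i=\delta_i^{-2}\,\mathbb E_\pi\big[(\partial_i\log\mathcal L)^2\big].\tag{2}$$

Their method belongs to certified dimension reduction [2–4] and has been extended to Gaussian mixtures [5].

There is a circularity in this approach. The coordinates are selected to make the posterior accessible, but (2) is a posterior expectation. In [1], it is approximated heuristically for linear-Gaussian problems, and more general likelihoods are left open. Related methods average over the data [6], use tempering [3, 7], or adapt posterior covariance estimates [8]. We know of no guarantee that any of them finds a near-optimal selection for the observed data with $o(d)$ likelihood values. General log-concave samplers [9] have a cost polynomial in $d$. Dimension-free samplers such as [10] have a cost polynomial in a Lipschitz constant, which grows as the noise decreases.

We remove this circularity for log-concave likelihoods. This class includes linear forward models with Gaussian or Laplace noise, and logistic regression. The likelihood need not be smooth or of low rank, and it may depend strongly on every coordinate away from the bulk of the posterior.

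Our contributions, under Assumption 1 below, are the following:

- We select $r$ coordinates whose error is within a factor $r/(r-k)$ of the best $k$, plus $\varepsilon$, using $\mathrm{poly}(r,R,B,1/\varepsilon)$ likelihood values. We do not assume that a good selection exists.
- We give a test that either rules out a good selection, or certifies the selection error and a sampler for the full posterior.
- We prove that a bounded log-concave function whose supremum exceeds its mean has quantitatively non-constant one-dimensional marginals. For the Laplace prior, the bound is dimension-free up to a truncation term.
- We show that polynomial dependence on $R$ is necessary, and that competing exactly with the best $r$ coordinates is NP-hard.

The closest earlier work is in learning theory. Blais et al. [11] use submodular minimization to test whether a Boolean function is close to one of few variables, and our last stage follows their idea. Their estimates use uniform samples, which would miss a concentrated posterior. Chen et al. [12] find the relevant variables of a distribution, given conditional samples from it. De and Servedio [13] show that convex sets have low-degree Hermite weight under the Gaussian measure. Our inequality is an analogue for log-concave functions under product log-concave measures. Its proof borrows the use of dilation, inradius and isoperimetry from [13, 14]. Our screening statistic is a weighted form of the one used in regional sensitivity analysis [15].

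Section 2 states the main results. Section 3 describes the algorithm, and section 4 gives the two lower bounds. Section 5 concludes. The proofs are collected in appendix A.

## 2 Certified coordinate selection

### 2.1 The approximation error

Let $g=\sqrt{\pi/\pi_0}$. Let $P_I$ denote conditional expectation given $x_I$ under the prior, and let $\|\cdot\|$ be the norm of $L^2(\pi_0)$. Thus $\|g\|=1$. Define

$$a(I)=\|P_Ig\|,\qquad \mathcal E(I)=1-a(I)^2=\|g-P_Ig\|^2.\tag{3}$$

By the Cauchy–Schwarz inequality,

$$a(I)=\max_q\int\sqrt{\pi(x)\,q(x_I)\,\pi_0(x_{I^c})}\,dx,\tag{4}$$

where $q$ ranges over probability densities. Write $H(\pi,\tilde\pi)^2=1-\int\sqrt{\pi\tilde\pi}$. The best approximation $\tilde\pi^*_I$ of the form $q(x_I)\pi_0(x_{I^c})$ then has $H^2=1-a(I)$. Let $\tilde\pi_I^\dagger$ be the approximation in which $q$ is the posterior marginal. By [1, appendix A.1] or [3, Proposition 2.3],

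$$\tfrac12\mathcal E(I)\le H(\pi,\tilde\pi_I^*)^2\le H(\pi,\tilde\pi_I^\dagger)^2\le\mathcal E(I).\tag{5}$$

So $\mathcal E(I)$ is the true error of the selection $I$, up to a factor two. The certificate of [1] is the upper bound $\mathcal E(I)\le4\sum_{i\notin I}h_i$. We work with $\mathcal E$ itself.

### 2.2 Selecting and certifying

Fix a budget $r\in\{1,\dots,d\}$ and an accuracy $\varepsilon\in(0,1)$, and put $\beta=10^{-4}\varepsilon/r$.

**Assumption 1.** The prior is a product of known log-concave densities $\pi_{0,i}$ on $\mathbb R$. The likelihood is positive and log-concave on the support of the prior. We are given $R\ge\max(1,\log d)$ and $B\ge1$ such that the box

$$\Omega=\prod_{i=1}^d\{t:\pi_{0,i}(t)\ge e^{-R}\max\pi_{0,i}\}$$

satisfies $\pi(\Omega^c)+\pi_0(\Omega^c)\le\beta^2$, and $|\log\mathcal L|\le e^B$ on $\Omega$.

We count exact real arithmetic operations, and we assume that the prior marginals can be evaluated and sampled.

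**Theorem 1.** *Under Assumption 1, algorithm 2 uses $\mathrm{poly}(r,R,B,1/\varepsilon)$ values of $\mathcal L$ and $d\cdot\mathrm{poly}(r,R,B,1/\varepsilon)$ other operations. With probability at least $1-\varepsilon$, it returns a set $\hat I$ with $|\hat I|\le r$ and*

$$\mathcal E(\hat I)\le\min_{|I|<r}\ \frac{r}{r-|I|}\,\mathcal E(I)+\varepsilon.\tag{6}$$

*The polynomials are universal.*

*Proof.* See section A.6. □

For $r=2k$, (5) and (6) give

$$H(\pi,\tilde\pi^\dagger_{\hat I})^2\le4\min_{|I|\le k}H(\pi,\tilde\pi^*_I)^2+\varepsilon.$$

In particular, the selection competes with the $k$ coordinates that the exact diagnostic (2) would choose.

**Theorem 2.** *Under Assumption 1, algorithm 2 also returns a verdict and a number $\hat{\mathcal E}$. With probability at least $1-\varepsilon$, the conclusion of Theorem 1 and both of the following hold.*

1. *If the verdict is "reject", then $\mathcal E(I)>1/100$ for every $I$ with $|I|\le r$.*
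2. *If the verdict is "accept", then $|\hat{\mathcal E}-\mathcal E(\hat I)|\le\varepsilon$. Moreover, the algorithm provides independent draws from a law within total variation distance $\varepsilon$ of $\pi$, each costing $\mathrm{poly}(r,R,B,1/\varepsilon)$ values of $\mathcal L$.*

*Proof.* See section A.7. □

Thus a selection of fixed accuracy $1/100$ suffices to sample the full posterior to any accuracy.

**Remark 1.** For the Laplace prior, $\Omega=\{x:\delta_i|x_i|\le R\text{ for all }i\}$. In general, $\pi_0(\Omega^c)\le de^{-R}$ by fact (F2) in appendix A. If the data are drawn from the model, then $\mathbb E_y\pi(\Omega^c)=\pi_0(\Omega^c)$. Hence $R=O(\log(2d/\varepsilon))$ suffices with probability $1-\varepsilon$ over the data.

For $\mathcal L(x)=\exp(-|y-Ax|^2/2\sigma^2)$ and the Laplace prior, it suffices that

$$e^B\ge\frac1{2\sigma^2}\Big(|y|+R\sum_i|A_i|/\delta_i\Big)^2,$$

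where $A_i$ are the columns of $A$. The number of evaluations is then polylogarithmic in both the dimension and the signal-to-noise ratio.

**Remark 2.** A cheap reduced likelihood is $\mathcal L(x_I,Z)$, where $Z$ is one prior draw of $x_{I^c}$. The resulting posterior $\tilde\pi_Z$ satisfies $\mathbb E\,H(\pi,\tilde\pi_Z)^2\le2\mathcal E(I)$; compare [3, Theorem 3.1]. Indeed, let $\vartheta$ be the angle between $g$ and $g(\cdot,Z)$. Then $H^2=1-\cos\vartheta\le\sin^2\vartheta\le\|g-g(\cdot,Z)\|^2$, and the last term has mean $2\mathcal E(I)$.

### 2.3 One-dimensional marginals detect the update

A general likelihood can couple several coordinates while leaving each marginal unchanged. Log-concavity prevents this.

**Theorem 3.** *Let $\mu$ be a product of $n$ log-concave densities on compact intervals, each varying by a factor at most $e^R$, where $R\ge1$. Let $G$ be log-concave on the support of $\mu$, with values in $[0,1]$ and mean $\bar G>0$. Suppose that $\sup G\ge(1+\gamma)\bar G$ for some $\gamma\in(0,1]$. Then, with $c=10^{-11}$,*

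$$\Delta(G):=\sum_{i=1}^n\mathbb E_\mu\big|\mathbb E_\mu[G\mid x_i]-\bar G\big|\ \ge\ \frac{c\,\bar G^4\gamma^2}{n^2R^2}.\tag{7}$$

*If $\mu$ is a Laplace prior restricted to $\{\delta_i|x_i|\le R\text{ for all }i\}$, then also*

$$\Delta(G)\ge\frac{\bar G^2\gamma}{24000\,R}-ne^{-R}.\tag{8}$$

*Proof.* See section A.1. □

We apply this after averaging out all but $n\le r$ coordinates, so the loss does not involve $d$.

## 3 Selection algorithms

The algorithm works on the box $\Omega$. In this section and in sections A.2–A.5, the prior is $\mu=\pi_0(\cdot\mid\Omega)$, and $\pi,g,P_I,a,\mathcal E$ refer to this restricted model. Unmarked expectations are under $\mu$. Set

$$p=1/\lceil\beta^{-4}\rceil,\qquad \tau=\frac{c\,p^6}{32\,r^3R^2}.$$

Each random step is run with failure probability at most $\zeta$. The number of such steps is polynomial in $r$, $R$, $1/\varepsilon$ and $\log(1/\zeta)$. An inverse polynomial $\zeta$ therefore makes the total failure probability at most $\varepsilon$. We call a run *successful* if no step fails.

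### 3.1 Reduced problems

For a set $J$ and a value $z$ of the remaining coordinates, define the *reduced evidence*

$$Z_J(z)=\int\mathcal L(u,z)\,\mu_J(du).\tag{9}$$

It is log-concave by Prékopa's theorem. The posterior marginal of $x_{J^c}$ has density $f_J=Z_J/\mathbb EZ_J$ with respect to the prior.

We use the following standard result [9]. Let $U$ be convex on a box in $\mathbb R^n$, with oscillation at most $V\ge2$. With $\mathrm{poly}(n,\log V,1/\theta,\log(1/\zeta))$ values of $U$ and arithmetic operations, one can estimate $\int e^{-U}$ within a factor $e^{\pm\theta}$ with probability $1-\zeta$. At the same cost, one can sample the density proportional to $e^{-U}$ within total variation distance $\theta$. The required starting point is found by convex minimization [17]. The required inner ball exists because, on the unit cube, $\{U\le\inf U+1\}$ contains a cube of side $1/(2V)$.

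Here we may take $V=2e^B+|J|R$. So we can estimate $Z_J(z)$ and sample $\pi(x_J\mid z)$ at a cost polynomial in $|J|$, $R$, $B$ and the accuracy parameters.

### 3.2 Screening

Algorithm 1 weights prior samples by a clipped root likelihood and looks for marginals that have moved.

> **Algorithm 1: Screen($F$)**
>
> **Require:** a positive log-concave function $F$ of some of the coordinates.
>
> 1. Draw $N=O(\tau^{-2}\log(d/(\tau\zeta)))$ prior samples $X^{(j)}$ of these coordinates.
> 2. Compute estimates $\hat F_j$ of $F(X^{(j)})$ within a factor $e^{\pm\tau/10}$.
> 3. Choose $\lambda$ so that the weights $\hat w_j=\min(1,\hat F_j^{1/2}/\lambda)$ have average $p$.
> 4. For each coordinate $i$, compute
> $$\hat D_i=\max_{\text{intervals }Q}\Big|\frac1N\sum_j(\hat w_j-p)\mathbf 1\{X_i^{(j)}\in Q\}\Big|.$$
> 5. Return $S=\{i:\hat D_i\ge\tau/2\}$.

Let $g_F=\sqrt{F/\mathbb EF}$ and $a_F(I)=\|P_Ig_F\|$.

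**Proposition 4.** *With probability at least $1-\zeta$, we have $|S|\le\tau^{-2}$, and every set $I$ of at most $r$ arguments of $F$ with $I\cap S=\emptyset$ satisfies*

$$a_F(I)\le a_F(\emptyset)+3\sqrt p,\qquad \sup_{x_I}\mu(g_F>2/p\mid x_I)\le4p.\tag{10}$$

*Proof.* See section A.2. □

### 3.3 The full algorithm

Without further assumptions, we may be unable to sample the posterior cheaply. We use instead a *capped posterior*

$$\bar\pi\propto\bar{\mathcal L}\mu,\qquad \bar{\mathcal L}(x)=\mathcal L(x)\min\{1,\Lambda/Z_J(x_{J^c})\}.\tag{11}$$

To sample it, draw $z$ from the prior, accept with probability $\min(1,Z_J(z)/\Lambda)$, and then draw $x_J$ from $\pi(x_J\mid z)$. Let $\bar{\mathcal E}$ be the error function (3) of $\bar\pi$. We never need $\bar\pi$ to be log-concave.

> **Algorithm 2: Coordinate selection with certificate**
>
> 1. Set $J=\emptyset$. Repeat $r+1$ times: $J\leftarrow J\cup\mathrm{Screen}(Z_J)$.
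> 2. Estimate $Z_J$ within a factor $1.05$ at $O(p^{-6}\log(1/\zeta))$ prior samples. Let $\Lambda/2$ be the upper $p^3/2$-quantile of the estimates. The verdict is "accept" if some interval $[s,4.5s]$ contains at least 89% of them, and "reject" otherwise.
> 3. Set $C=\emptyset$. Repeat $r+1$ times: draw $M=\lceil p^{-1}(r\log(d+1)+\log(1/\zeta))\rceil$ samples $X^{(j)}$ from $\bar\pi$, and set
> $$C\leftarrow C\cup\bigcup_j\mathrm{Screen}\big(\mathcal L(X^{(j)}_C,\cdot)\big).$$
> 4. For each $\kappa\in\{p/r,2p/r,\dots,1\}$, find $I_\kappa\subseteq C$ minimizing $\bar{\mathcal E}(I)+\kappa|I|$ up to $p/(2r)$.
> 5. Estimate each $\bar{\mathcal E}(I_\kappa)$ within $p/2$. Among the sets of size at most $r$, return the one with the smallest estimate as $\hat I$, and its estimate as $\hat{\mathcal E}$.

Steps 3–5 are carried out whatever the verdict. The next result shows that the mass removed by the cap is nearly invisible to every selection of $r$ coordinates. Put $\bar g=g\sqrt{\bar{\mathcal L}/\mathcal L}\le g$.

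**Proposition 5.** *In a successful run, the sampler for $\bar\pi$ accepts with probability at least $p^3/16$, and $\mu(Z_J>\Lambda)\le p^3$. Every $I$ with $|I|\le r$ satisfies*

$$\|P_I(g-\bar g)\|\le4\sqrt p,\qquad \mathbb E\sqrt{f_J}\ge a(I)-3\sqrt p.\tag{12}$$

*Proof.* See section A.3. □

Step 3 produces a short list that contains the useful part of every small selection.

**Proposition 6.** *In a successful run, every $I$ with $|I|\le r$ satisfies $\mathcal E(I\cap C)\le\mathcal E(I)+16p^{1/4}$.*

*Proof.* See section A.4. □

**Lemma 7.** *Steps 4 and 5 can be performed with $\mathrm{poly}(|C|,r,1/p,\log(1/\zeta))$ draws from $\bar\pi$ and estimates of $\bar{\mathcal L}$ of inverse polynomial relative accuracy.*

*Proof.* See section A.5. □

## 4 Limits of the result

The likelihood bound $e^B$ enters Theorem 1 through its logarithm. The same cannot be achieved for $R$, even when a single coordinate is informed.

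**Proposition 8.** *Fix $\varepsilon$ and $r=2$. For the standard Laplace prior and all large $d$, there are likelihoods $\mathcal L_1,\dots,\mathcal L_d$ satisfying Assumption 1 with $R=O(d\log d)$ and $B=O(\log d)$, such that $\mathcal E(\{j\})=O(1/d)$ under $\mathcal L_j$. Suppose that, on each of them, an algorithm returns at most two coordinates with error at most $1/2$, with probability at least $1/2$. Then it needs at least $d/2-2$ likelihood values in the worst case.*

*Proof.* See section A.8. □

Some slack in (6) is also needed for polynomial running time.

**Proposition 9.** *Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized algorithm running in time $\mathrm{poly}(d,R,B,1/\varepsilon)$ returns, with probability $2/3$ and for every explicitly given problem satisfying Assumption 1, a set with $|\hat I|\le r$ and $\mathcal E(\hat I)\le\min_{|I|\le r}\mathcal E(I)+\varepsilon$. This holds already for the uniform prior on $[0,1]^d$.*

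*Proof.* See section A.9. □

## 5 Conclusions

Under Assumption 1, near-optimal coordinate selection requires neither gradients nor posterior samples as input. Screening prior samples and solving reduced problems is enough. When a good selection exists, the same computations certify it and give access to the full posterior.

These are complexity results. The polynomials have high degree, the constants are not optimized, and we make no claim about practical running times. The bounds $R$ and $B$ must be supplied. Nonlinear forward models are covered only when the likelihood remains log-concave. It remains open to reduce the exponents, for which (8) is a starting point.

## Appendix A Proofs

We use the following facts. For (F1)–(F3), see [18, section 5].

- **(F1)** Marginals of log-concave functions are log-concave.
- **(F2)** A log-concave density $\rho$ on $\mathbb R$ with maximum $\rho_*$ and variance $\sigma^2$ satisfies $\sigma\rho_*\le1$, and gives $\{\rho\le t\}$ probability at most $t/\rho_*$. Also $\sigma^2\rho_*^2\ge1/12$, as for any density.
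- **(F3)** A halfspace containing the mean of a log-concave law has probability at least $1/e$.
- **(F4)** Let $\mu$ be a product of log-concave densities with maximum $1$, and let $Q^s$ be the open Euclidean $s$-neighborhood of a Borel set $Q$. Then
$$\mu(Q^s)-\mu(Q)\ge(1-e^{-s/5})\min\{\mu(Q),1-\mu(Q)\}.$$

For products of standard Laplace laws, the inequality in (F4) is the integrated form of the Cheeger inequality with constant $1/(2\sqrt6)$ of Bobkov and Houdré [19]. It passes to 1-Lipschitz images. By (F2), each factor of $\mu$ has density at least the smaller of its two tail probabilities, so its monotone transport from the Laplace law is 1-Lipschitz.

### A.1 Theorem 3

Let $\Omega$ be the support of $\mu$. Rescale the coordinates so that each density has maximum $1$. Divide $G$ by its supremum, and call the new mean $q$. Then $q\ge\bar G$ and $1-q\ge\gamma/2$. Put $\xi=q\gamma/4000$. For $b\in\Omega$ and $\eta\in(0,1)$, define

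$$T_bx=(1-\eta)x+\eta b.$$

**Step 1: some contraction increases the mean.** We claim that, for $X\sim\mu$,

$$\sup_{b\in\Omega}\mathbb E\,G(T_bX)\ge q+\eta\xi q/2.\tag{A1}$$

Consider the convex set $K=\{G\ge e^{-\xi}\}$.

Suppose first that $\mu(K)<q/2$. Then $\mathbb E[G\mathbf 1_{K^c}]\ge q/2$, and $G^{1-\eta}\ge(1+\eta\xi)G$ on $K^c$. Hence $\mathbb EG^{1-\eta}\ge q+\eta\xi q/2$. Since $G(T_bx)\ge G(x)^{1-\eta}G(b)^\eta$, letting $G(b)\to1$ proves (A1).

Suppose now that $\mu(K)\ge q/2$, and let $b$ be the mean of $\mu(\cdot\mid K)$. For a unit vector $v$, the variable $v\cdot X$ is log-concave with variance at least $1/12$. Its density is at most $\sqrt{12}$ under $\mu$, and so at most $7/q$ under $\mu(\cdot\mid K)$. By (F3),

$$\sup_{x\in K}v\cdot(x-b)\ge q/(7e)\ge q/20.$$

Therefore $K$ contains the open ball of radius $q/20$ about $b$.

Let $s=\eta q/20$. For $x,x'\in\Omega$ with $|x-x'|<s$, write

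$$T_bx=(1-\eta)x'+\eta\Big(b+\frac{1-\eta}{\eta}(x-x')\Big).$$

The point in parentheses lies in $K$, so $G(T_bx)\ge e^{-\eta\xi}G(x')$. Apply (F4) to the sets $\{G>t\}$ and integrate over $t$. Since $1-e^{-s/5}\ge s/6$, we get

$$e^{\eta\xi}\,\mathbb E\,G(T_bX)\ge q+\frac s6\,\mathbb E|G-\operatorname{med}G|.$$

Moreover,

$$\mathbb E|G-\operatorname{med}G|\ge\tfrac12\mathbb E|G-q|=\mathbb E(G-q)_+\ge\frac q2(1-\xi-q)\ge\frac{q\gamma}8.$$

Thus $\mathbb E\,G(T_bX)\ge q(1-\eta\xi)(1+4\eta\xi)\ge q(1+\eta\xi)$, which proves (A1).

**Step 2: the marginals control the increase.** Assume $8n\eta R\le1$, and fix any $b\in\Omega$. The law of $T_bX$ is a product measure. Write its density with respect to $\mu$ as $\prod_i(1+\varphi_i(x_i))$, where $\mathbb E\varphi_i=0$.

At $t=(1-\eta)u+\eta b_i$, log-concavity gives $\mu_i(t)\ge e^{-\eta R}\mu_i(u)$. Hence

$$1+\varphi_i(t)=\frac{\mu_i(u)}{(1-\eta)\mu_i(t)}\le\frac{e^{\eta R}}{1-\eta}\le1+4\eta R.$$

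Outside the contracted interval, $\varphi_i=-1$. It follows that $|\varphi_i|\le1$ and $\mathbb E|\varphi_i|=2\mathbb E(\varphi_i)_+\le8\eta R$.

Expand the product. By independence, the terms of order at least two contribute at most $e^{8n\eta R}-1-8n\eta R\le(8n\eta R)^2$. With $G_i=\mathbb E[G\mid x_i]$, we obtain

$$\mathbb E\,G(T_bX)\le q+\sum_i\mathbb E[(G_i-q)\varphi_i]+64n^2R^2\eta^2.\tag{A2}$$

The sum is at most $\Delta(G)$. Combining (A1) and (A2) with $\eta=\xi q/(256n^2R^2)$ gives

$$\Delta(G)\ge\frac{\xi^2q^2}{1024\,n^2R^2}\ge\frac{c\,q^4\gamma^2}{n^2R^2}.$$

Undoing the normalization multiplies $\Delta$ by $\bar G/q$. Since $q\ge\bar G$, this proves (7).

For the Laplace prior, $|\varphi_i|\le3R\eta+O(\eta^2)$ on the contracted interval. Its complement has probability at most $2R\eta e^{-R}+O(\eta^2)$. Both bounds are uniform in $b$. Letting $\eta\to0$ in (A1) and (A2) yields

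$$\xi q/2\le3R\,\Delta(G)+2nRe^{-R}.$$

Multiplying by $\bar G/q\le1$ gives (8). □

### A.2 Proposition 4

Rescale $F$ and $\lambda$ so that $\mathbb EF=1$. Define

$$w=\min(1,g_F/\lambda),\qquad\bar w=\mathbb Ew,\qquad D_i=\sup_Q\big|\mathbb E[(w-\bar w)\mathbf 1\{x_i\in Q\}]\big|,$$

where $Q$ ranges over intervals. The function $w$ is log-concave, and so is $P_{\{i\}}w$. The set where the latter exceeds $\bar w$ is thus an interval, so

$$D_i=\tfrac12\,\mathbb E|P_{\{i\}}w-\bar w|.$$

The functions $P_{\{i\}}w-\bar w$ are orthogonal components of $w$. Hence $\sum_iD_i^2\le\operatorname{Var}(w)/4\le1/16$.

For each $i$, the sets $\{g_F>t,\ x_i\in Q\}$ are preimages of planar rectangles and have VC dimension at most four. By the Vapnik–Chervonenkis inequality [21] and a union bound, with probability $1-\zeta$ all their empirical probabilities are accurate within $\tau/20$. Since $w=\int_0^1\mathbf 1\{g_F>t\lambda\}\,dt$, the same accuracy holds for the means of $w\mathbf 1\{x_i\in Q\}$, simultaneously for all $\lambda$. Also $|\hat w_j-w(X^{(j)})|\le\tau/20$. Therefore

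$$|\bar w-p|\le\tau/10,\qquad|\hat D_i-D_i|\le\tau/4.$$

Every returned coordinate has $D_i\ge\tau/4$, so $|S|\le\tau^{-2}$. Every other coordinate has $D_i<\tau$.

Let $I\cap S=\emptyset$ and $|I|\le r$. We have $p/2\le\bar w\le2p$. If $\sup P_Iw>(1+p)\bar w$, Theorem 3 with $G=P_Iw$ and $\gamma=p$ gives some $i\in I$ with $D_i\ge\tau$, a contradiction. Thus

$$\mu(g_F\ge\lambda\mid x_I)\le P_Iw\le(1+p)\bar w\le4p.$$

Since $\lambda\bar w\le\mathbb Eg_F\le1$, we have $\lambda\le2/p$. This proves the second part of (10).

For the first part, use $g_F\le\lambda w+g_F\mathbf 1\{g_F>\lambda\}$. The conditional Cauchy–Schwarz inequality gives

$$\big(P_I(g_F\mathbf 1\{g_F>\lambda\})\big)^2\le4p\,P_I(g_F^2).$$

Hence $a_F(I)\le(1+p)\mathbb Eg_F+2\sqrt p\le a_F(\emptyset)+3\sqrt p$. □

### A.3 Proposition 5

In step 2, the empirical probabilities of all intervals of values of $Z_J$ are accurate within $p^3/4$, except with probability $\zeta$. The estimates are within a factor two. The choice of $\Lambda$ therefore gives

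$$\mu(Z_J>\Lambda)\le p^3,\qquad\mu(Z_J\ge\Lambda/4)\ge p^3/4.$$

So the acceptance probability is at least $p^3/16$.

Fix $I$ with $|I|\le r$. In at least one of the $r+1$ rounds of step 1, no new element of $I$ is added. Let $J'\subseteq J$ be the set at the start of that round. Then (10) holds for $F=Z_{J'}$ and the set $I\setminus J'$.

Put $T=\{f_{J'}>4/p^2\}$ and $E=\{Z_J>\Lambda\}$. By (10), $\mu(T\mid x_I)\le4p$. Cauchy–Schwarz then gives $\|P_I(g\mathbf 1_T)\|\le2\sqrt p$. Both events depend only on the coordinates outside $J'$, so

$$\|g\mathbf 1_{E\setminus T}\|^2=\mathbb E[f_{J'}\mathbf 1_{E\setminus T}]\le4p^{-2}\mu(E)\le4p.$$

Since $0\le g-\bar g\le g\mathbf 1_T+g\mathbf 1_{E\setminus T}$, the first part of (12) follows.

Marginalizing two densities cannot decrease the integral of their geometric mean. Applied to (4), this gives $a_F(I\setminus J')\ge a(I)$. It also gives $\mathbb E\sqrt{f_J}\ge\mathbb E\sqrt{f_{J'}}=a_F(\emptyset)$. The first part of (10) completes the proof. □

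By section 3.1, we can now sample $\bar\pi$ within total variation distance $\zeta$ at polynomial cost, stopping each rejection loop after $O(p^{-3}\log(1/\zeta))$ trials. We couple these draws with exact ones and count a mismatch as a failure.

### A.4 Proposition 6

Consider a round of step 3, with current set $C$. For a value $u$ of $x_C$, let $a_u$ denote $a_F$ for $F=\mathcal L(u,\cdot)$. For $|I|\le r$, define

$$W=\{x:\ a_{x_C}(I\setminus C)>a_{x_C}(\emptyset)+3\sqrt p\}.$$

If a sample falls in $W$, Proposition 4 shows that a new element of $I$ is added.

There are at most $(d+1)^r$ sets $I$. Except with probability $(d+1)^re^{-pM}\le\zeta$, the samples therefore hit every such $W$ with $\bar\pi(W)>p$. For each $I$, some round adds no new element of $I$. In that round, $\bar\pi(W)\le p$. Since $\mathcal E$ decreases under inclusion, it suffices to prove the claim for the set $C$ of that round.

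Let $\phi=P_Ig/a(I)$. This is a nonnegative function of $x_I$ with norm one. As $\mu$ is a product measure, $P_C\phi=P_{C\cap I}\phi$, so $\langle P_Cg,\phi\rangle\le a(C\cap I)$. Consequently,

$$a(I)-a(C\cap I)\le\langle(P_{C\cup I}-P_C)g,\phi\rangle.\tag{A3}$$

We split the inner product over $W^c$ and $W$.

On $W^c$,

$$\mathbb E\big[((P_{C\cup I}-P_C)g)^2\mid x_C=u\big]=P_C(g^2)(u)\,\big(a_u(I\setminus C)^2-a_u(\emptyset)^2\big)\le6\sqrt p\,P_C(g^2)(u).$$

This part contributes at most $\sqrt6\,p^{1/4}$.

On $W$, drop the nonpositive term $-P_Cg$. Since $\mathbf 1_W\phi$ depends only on $x_{C\cup I}$, the contribution is at most

$$\langle g,\mathbf 1_W\phi\rangle\le\|\bar g\mathbf 1_W\|+\langle g-\bar g,\phi\rangle\le\sqrt{\bar\pi(W)}+\|P_I(g-\bar g)\|\le5\sqrt p.$$

Thus (A3) is at most $8p^{1/4}$. The claim follows from $\mathcal E=1-a^2$. □

### A.5 Lemma 7

**Estimation.** Let $\bar f$ be the density of $\bar\pi$ with respect to $\mu$. Given $X$, form $X'$ by redrawing the coordinates outside $I$ from the prior. For $X\sim\mu$, the pair $(X,X')$ is exchangeable, and

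$$2\bar{\mathcal E}(I)=\mathbb E\Big(\sqrt{\bar f(X)}-\sqrt{\bar f(X')}\Big)^2.$$

Split the integrand in the proportions $\bar f(X):\bar f(X')$ and use exchangeability. This gives

$$\bar{\mathcal E}(I)=\mathbb E_{X\sim\bar\pi}\left[1-\operatorname{sech}\Big(\frac12\log\frac{\bar{\mathcal L}(X')}{\bar{\mathcal L}(X)}\Big)\right].$$

The integrand lies in $[0,1]$ and is 1-Lipschitz in the log-ratio. By Hoeffding's inequality, $O(\theta^{-2}\log(1/\zeta))$ draws estimate $\bar{\mathcal E}(I)$ within $\theta$, if $\log\bar{\mathcal L}$ is computed within $\theta/4$.

**Minimization.** Write the orthogonal Hoeffding decomposition as $\sqrt{\bar f}=\sum_Sv_S$. Then

$$\bar{\mathcal E}(I)=\sum_{S\not\subseteq I}\|v_S\|^2.$$

Hence $\Psi(I)=\bar{\mathcal E}(I)+\kappa|I|$ is submodular, with increments in $[-1,1]$.

Let $n=|C|$. The Lovász extension $u\mapsto\int_0^1\Psi(\{i:u_i>t\})\,dt$ is convex on $[0,1]^n$ and has the same minimum as $\Psi$. A subgradient consists of the increments of $\Psi$ along the chain of sets obtained by sorting $u$ [20].

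Values accurate within $\theta\le1/2$ give a subgradient estimate of norm at most $2\sqrt n$, with error at most $2\theta$ in each entry. After $T$ projected subgradient steps, some iterate therefore has value at most $\min\Psi+2n/\sqrt T+2n\theta$. One set in its chain is at least as good. Choosing the visited set with the smallest estimate loses at most $2\theta$ more. Polynomial $T$ and $1/\theta$ give the required accuracy. □

### A.6 Theorem 1

We first work in the restricted model, in a successful run. Let $m=\|\bar g\|^2\le1$. Then $1-\|P_I\bar g\|^2=1-m+m\bar{\mathcal E}(I)$. By $0\le\bar g\le g$ and (12),

$$\mathcal E(I)\le1-m+m\bar{\mathcal E}(I)\le\mathcal E(I)+8\sqrt p\qquad(|I|\le r).\tag{A4}$$

Fix $I$ with $k=|I|<r$, and let $I_0=I\cap C$. Choose the smallest grid value $\kappa\ge\bar{\mathcal E}(I_0)/(r-k)$. Then

$$\bar{\mathcal E}(I_\kappa)+\kappa|I_\kappa|\le\bar{\mathcal E}(I_0)+\kappa k+\frac p{2r}\le\kappa r+\frac p{2r}.$$

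Since $\kappa\ge p/r$, this forces $|I_\kappa|\le r$. It also gives $\bar{\mathcal E}(I_\kappa)\le\frac r{r-k}\bar{\mathcal E}(I_0)+2p$. Step 5 loses at most $p$ more. Using (A4) and Proposition 6,

$$\mathcal E(\hat I)\le\frac r{r-k}\big(1-m+m\bar{\mathcal E}(I_0)\big)+3p\le\frac r{r-k}\mathcal E(I)+27r\beta.$$

It remains to undo the restriction to $\Omega$. For probability densities, $\|\sqrt\rho-\sqrt{\rho'}\|_2^2\le\|\rho-\rho'\|_1$. By (4), the restriction changes each $a(I)$ by at most

$$\sqrt{2\pi(\Omega^c)}+\sqrt{2\pi_0(\Omega^c)}\le2\beta.$$

So each $\mathcal E(I)$ changes by at most $4\beta$. The additive error in the original model is at most $27r\beta+4(r+1)\beta\le\varepsilon$.

Finally, $|J|\le(r+1)\tau^{-2}$ and $|C|\le(r+1)M\tau^{-2}$. We abort a run that exceeds these bounds, which happens only after a failure. Since $\log d\le R$, all sample sizes and reduced dimensions are polynomial. Section 3.1 and Lemma 7 give the stated costs. □

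### A.7 Theorem 2

We again work in the restricted model, in a successful run.

**Rejection.** Suppose some $I$ with $|I|\le r$ has error at most $1/100$ in the original model. By (12) and section A.6,

$$\mathbb E\sqrt{f_J}\ge\sqrt{0.99}-2\beta-3\sqrt p\ge0.9947.$$

Hence $\mathbb E(\sqrt{f_J}-1)^2\le0.0106$. By Markov's inequality, $f_J\in[4/9,16/9]$ with prior probability at least $0.9$. At least 89% of the estimates then lie in an interval with endpoint ratio $4\cdot1.05^2<4.5$, so the test accepts. This proves part 1.

**Acceptance.** Suppose the test accepts. Since $4.5\cdot1.05^2<5$, there is $s>0$ with

$$\mu(f_J\ge s)\ge7/8,\qquad\mu(f_J\ge5s)\le1/8.$$

Markov's inequality gives $s\le8/7$.

The set $\{(z,v):\log f_J(z)\ge v\}$ is convex. By (F1), the function $v\mapsto\mu(f_J\ge e^v)$ is log-concave; compare [16]. Since $\log7/\log5>6/5$, extrapolating from these two levels gives

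$$\mu(f_J\ge t)\le\tfrac18(6/t)^{6/5},\qquad\mathbb E(f_J-t)_+\le6t^{-1/5}\qquad(t\ge6).$$

For $E=\{Z_J>\Lambda\}$ and $t=p^{-5/2}$, we obtain

$$1-m\le\pi(E)\le t\mu(E)+\mathbb E(f_J-t)_+\le7\sqrt p.$$

Since $\pi\ge m\bar\pi$, their total variation distance is at most $7\sqrt p$. Also, (A4) now gives $|\mathcal E(\hat I)-\bar{\mathcal E}(\hat I)|\le8\sqrt p$.

In the original model, the sampler for $\bar\pi$ therefore has error at most $7\sqrt p+\beta^2+\zeta\le\varepsilon$. The estimate $\hat{\mathcal E}$ has error at most $8\sqrt p+p/2+4\beta\le\varepsilon$. □

### A.8 Proposition 8

Let $t=2\log d\ge2$ and $T=4dt$. For $j\in\{1,\dots,d\}$, define

$$\psi_j(x)=\max\Big\{\frac T2-\sum_ix_i,\ \ \max_{i\ne j}x_i-t,\ \ \|x\|_\infty-2T\Big\},$$

$$\mathcal L_j(x)=\exp\big(-\max\{8T\psi_j(x),\ 2|x_j-T|\}\big).$$

These likelihoods are positive and log-concave.

**The posterior.** Let $\nu\propto e^{-2|x_j-T|}\pi_0$. Under $\nu$, with probability $1-O(1/d)$, we have $|x_j-T|\le t$ and $|x_i|\le t$ for all $i\ne j$. On this event $\psi_j\le0$, so $\mathcal L_j=e^{-2|x_j-T|}$. Elsewhere $\mathcal L_j$ is no larger than this function. The posterior is thus within $O(1/d)$ of $\nu$ in total variation.

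It follows that $\mathcal E(\{j\})=O(1/d)$, and that Assumption 1 holds with $R=2T$ and $B=O(\log d)$. The event $x_j>T/2$ has posterior probability $1-o(1)$ and prior probability $o(1)$. By (4), $\mathcal E(I)=1-o(1)$ whenever $j\notin I$.

**The queries.** Define $\psi_0$ like $\psi_j$, with the inner maximum over all $i$. Then $\psi_0\ge1$ everywhere: if $\max_ix_i<t+1$, its first term exceeds $d(t-1)$. Moreover,

$$2|x_j-T|\le2\psi_0(x)+6T\le8T\psi_0(x).$$

So $\mathcal L_j(x)=e^{-8T\psi_0(x)}$ unless $x_j$ is the unique largest coordinate of $x$.

Fix the random choices of an algorithm making at most $n$ queries, and run it on $e^{-8T\psi_0}$. For all but $n$ indices $j$, its run on $\mathcal L_j$ is identical. Its output contains at most two indices, so it succeeds for at most $n+2$ values of $j$. Averaging over the random choices gives $n+2\ge d/2$. □

### A.9 Proposition 9

Take a graph on $d$ vertices, let $s=d^{-8}$, and set

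$$\mathcal L(x)=\exp\Big(-s^{-3}\sum_{\text{edges }ij}(x_i+x_j-2+s)_+\Big).$$

For the uniform prior, Assumption 1 holds with $R,B=O(\log d)$.

The events $Q_{ij}=\{x_i+x_j>2-s\}$ have probability $s^2/2$. Two distinct ones intersect with probability at most $s^3$, and $\mathbb E[\mathcal L\mathbf 1_{Q_{ij}}]\le s^3$. Hence, in $L^2$,

$$\sqrt{\mathcal L}=1-\sum_{ij}\mathbf 1_{Q_{ij}}+O(d^2s^{3/2}).$$

If $i,j\in I$, then $P_I\mathbf 1_{Q_{ij}}=\mathbf 1_{Q_{ij}}$. Otherwise $P_I\mathbf 1_{Q_{ij}}\le s$, so its norm is at most $s^{3/2}$.

Let $N(I)$ count the edges not contained in $I$. Since $\mathbb E\mathcal L=1-O(d^2s^2)$, we obtain

$$\mathcal E(I)=\frac{s^2}2\big(N(I)+O(1/d)\big).$$

For large $d$ and $\varepsilon=s^2/4$, an $\varepsilon$-optimal set of at most $r$ coordinates minimizes $N(I)$. It therefore decides whether the graph has a clique of size $r$. □
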